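# Learning the Primitive Recursive Functions via Queries in a Decidable Extension of $[+,<]$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gasarch, Pleszkoch, and Solovay proved that queries in $[+,<]$ do not suffice to infer the primitive recursive functions with a bounded number of mind changes. We construct a recursive set $P$ such that $[+,<,P]$ is still decidable, and yet these functions can be inferred with existential queries and one mind change, or with $\exists\forall$ queries and none. No decidable language improves either bound. The proof rests on a result about Presburger arithmetic: over $(\mathbb N,+,<,P)$, every primitive recursive relation that is not Presburger definable defines multiplication. The inference results hold for every recursively enumerable class of total functions, with $P$ depending on the class.

## 1) Introduction

A query inference machine (QIM), introduced by Gasarch and Smith [7], tries to find a program for a recursive function $f$ by asking questions about it. A question is a first-order sentence built from equality, numerals, a symbol $\mathcal F$ for $f$, and the extra symbols of a query language $L$. The machine *infers* $f$ if its guesses converge to a program for $f$. We identify sets with their characteristic functions.

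We use the notation of [6,7]. A class of functions is in $\mathrm{QEX}[L]$ if one QIM using $L$ infers all its members. In $\mathrm Q_i\mathrm{EX}_c[L]$ the queries have at most $i$ blocks of quantifiers, the first existential, and the machine changes its mind at most $c$ times after its first guess. Either bound may be omitted. EX and $\mathrm{EX}_c$ refer to passive machines, which see only the values of $f$. $REC$ and $PRIMREC$ are the classes of recursive and primitive recursive functions, and $RECSET$ and $PRIMRECSET$ are the corresponding classes of sets. An *r.e. class* is a class $\{f_0,f_1,\dots\}$ of total functions such that $f_e(x)$ is recursive in $e$ and $x$. $PRIMREC$ is an example. A language is *decidable* if the truth in $\mathbb N$ of its $\mathcal F$-free sentences is decidable.

Gasarch, Pleszkoch, and Solovay [6] proved three theorems about $[+,<]$.

- (A) Given a query, one can effectively select it or its negation so that uncountably many sets satisfy the selected sentence.
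- (B) $RECSET\notin\mathrm{QEX}[+,<]$.
- (C) $PRIMRECSET\notin\mathrm{QEX}_c[+,<]$ for every $c$.

Gasarch and Hird [5] extended (B) to $[+,<]$ with a predicate for the powers of a fixed base. On the other side, $PRIMREC\in\mathrm Q_1\mathrm{EX}_0[+,\times]$ (see [6]). To our knowledge, every language previously known to infer $PRIMREC$ with boundedly many mind changes is undecidable. Since (C) is proved in [6] by adapting the proof of (B), one might expect it to hold in every decidable language for which (A) and (B) hold.

We show that it does not, and we determine exactly how badly it can fail. There is a recursive set $P$ with the following properties.

- (Section 2) The language $[+,<,P]$ is decidable.
- (Section 3) If a primitive recursive relation $R$ is not definable in $(\mathbb N,+,<)$, then $(\mathbb N,+,<,P,R)$ defines multiplication. For unary functions and for sets the definition is existential.
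- (Section 4) $PRIMREC\in\mathrm Q_1\mathrm{EX}_1[+,<,P]$ and $PRIMREC\in\mathrm Q_2\mathrm{EX}_0[+,<,P]$.
- (Section 5) Statements (A) and (B) remain true for $[+,<,P]$.

Section 6 gives the matching lower bounds. Some decidable $L$ has $PRIMREC\in\mathrm Q_i\mathrm{EX}_c[L]$ if and only if $i\ge1$ and $i+c\ge2$. We also prove a dichotomy for classes that are closed under primitive recursion and contain time bounds for their members. Either existential queries in some decidable extension of $[+,<]$ infer the class with one mind change, or existential queries in no decidable language infer it at all.

The closest precedents for Section 3 concern sets recognized by finite automata. Extending work of Villemaire [16], Bès [2] showed that base $k$ Büchi arithmetic becomes undecidable when one adds any $l$-automatic relation that is not Presburger definable, for $k$ and $l$ multiplicatively independent. See [9] and [1] for sharper forms. In our theorem, one decidable expansion excludes all nontrivial primitive recursive relations at once. Elgot and Rabin [4] asked for a decidable structure with no proper decidable expansion, and Soprunov [15] showed that no expansion of $(\mathbb N,<)$ is an example. The structure $(\mathbb N,+,<,P)$ has their property as far as primitive recursive relations are concerned.

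Sections 2 and 3 use no inductive inference.

## 2) Decidability Results

We need a large supply of decidable languages, so that decidability places almost no constraint on the construction in Section 3.

**Definition:** A function $h:\mathbb N\to\mathbb N$ is *steep* if $h(0)\ge1$ and, for all $x$, $x!$ divides $h(x)$ and $h(x+1)\ge(x+2)h(x)$.

A steep function satisfies $h(x)\ge(x+1)!$. Its values from $h(k)$ on form a $k$-good set in the sense of [6].

**Definition:** For steep $h$, the structure $\mathbf Z_h$ has the integers as universe. Its symbols are $0,1,+,-,<$, the predicates $D_m$ for divisibility by $m$, the function $h$ (taken to be $0$ on negative numbers), and the function
$$\ell(y)=\max(\{0\}\cup\{x\ge0: h(x)\le|y|\}).$$

The next lemma uses the method of Semenov [14] and of Cherlin and Point [3]. We give the proof because we need the procedure to be independent of $h$.

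**LEMMA 1.** From any formula one can effectively find a quantifier-free formula that is equivalent to it in $\mathbf Z_h$ for every steep $h$.

**Proof:** It suffices to treat $\exists x\,\theta(x,\vec y)$ with $\theta$ quantifier-free. A *parameter term* is a term whose variables are among $\vec y$. Call a formula *flat* in $x_1,\dots,x_n$ if it is a Boolean combination of formulae
$$\sum_i a_ih(x_i)+\sum_i b_ix_i<t\qquad\text{and}\qquad D_m\Big(\sum_i a_ih(x_i)+\sum_i b_ix_i+t\Big),$$
where the $a_i,b_i$ are integers and $t$ is a parameter term.

*Step 1:* We work from the innermost terms outward, introducing new existentially quantified variables. Replace $h(u)$ by $h(v)$ and conjoin $v=u$. Replace $\ell(u)$ by $v$ and conjoin
$$v\ge0\ \wedge\ v'=v+1\ \wedge\ |u|<h(v')\ \wedge\ (v=0\vee h(v)\le|u|).$$
Express equalities and absolute values through strict inequalities. The formula now has the form $\exists x_1\cdots\exists x_n\,\theta$ with $\theta$ flat.

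*Step 2:* We turn such a formula into a disjunction of formulae of the same form with $n-1$ quantifiers. Iterating this proves the lemma.

If a variable does not occur under $h$, then Presburger's procedure eliminates it. Here the other $x_i$, the terms $h(x_i)$, and the parameter terms are treated as free variables, and the result is flat.

Let $C\ge1$ bound every modulus $m$ and every sum $\sum|a_i|+\sum|b_i|$ in $\theta$. We split into cases, conjoining each case condition to $\theta$. If some $x_i<0$, replace $h(x_i)$ by $0$ and eliminate $x_i$ as above. If some $x_i$ equals another $x_j$ or one of $0,\dots,2C$, eliminate it by substitution. In the remaining cases the variables are distinct and exceed $2C$, and we may specify which is the largest. Call it $x$.

Every modulus divides $h(x)$, so we delete $h(x)$ from the divisibility conditions. Every $x_i$, and every $h(x_i)$ other than $h(x)$, is at most $h(x)/(x+1)$. Hence an inequality involving $h(x)$ has the form
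$$a\,h(x)+r<t,\qquad 1\le|a|\le C,\quad |r|<h(x)/2 .$$
Its left side has the sign of $a$, and has absolute value strictly between $h(x-1)$ and $h(x+1)$.

If $x<\ell(t)$, then $|t|\ge h(x+1)$, so the inequality holds iff $0<t$. If $x>\ell(t)+1$, then $|t|<h(x-1)$, so it holds iff $a<0$. If $x$ equals $\ell(t)$ or $\ell(t)+1$, we substitute that parameter term for $x$. After splitting in this way for each inequality, either $x$ is gone or it no longer occurs under $h$. $\boxtimes$

**THEOREM 2.** There is an oracle procedure that, given any steep $h$ as oracle, decides the truth of sentences in $\mathbf Z_h$.

**Proof:** Apply Lemma 1, and use the oracle to evaluate the closed terms. $\boxtimes$

**Definition:** Let $m_i=(2i+4)!$. A finite or infinite sequence $g(0),g(1),\dots$ is *spaced* if $g(0)=m_0$ and, for $i\ge1$, $g(i)$ is a multiple of $m_i$ with $g(i)\ge m_i\,g(i-1)$. For an infinite spaced $g$, let
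$$P_g=\{g(i):i\in\mathbb N\}\cup\{g(i)+i+1:i\in\mathbb N\}.$$

**LEMMA 3.** If $g$ is infinite, spaced, and recursive, then $[+,<,P_g]$ is decidable, and
$$g(i)=p\iff P_g(p)\wedge P_g(p+i+1)\wedge(i+1<p).$$

**Proof:** The function $g$ is steep, and $\mathbb N$ and $P_g$ are definable in $\mathbf Z_g$. So decidability follows from Theorem 2.

Both $g(k)$ and $g(k)+k+1$ lie in $[g(k),2g(k))$, and the next element of $P_g$ is at least $4g(k)$. Thus two elements of $P_g$ satisfy $p<p'<2p$ exactly when $p=g(k)$ and $p'=g(k)+k+1$ for some $k$. $\boxtimes$

## 3) Defining Multiplication

By Theorem 2, the late values of $g$ can be moved almost freely without affecting the truth of a given sentence. We use this freedom to store the graph of squaring in the position of these values relative to $f$. Usually we place two consecutive values where $f$ looks the same. To record a pair $(x,x^2)$, we place them where $f$ looks different.

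**Notation:** $\Delta_Kf(z)=f(z+2K)-2f(z+K)+f(z)$.

**Definition:** A function $f:\mathbb N\to\mathbb N$ is *quasi-linear* if, for some $K\ge1$, we have $\Delta_Kf(z)=0$ for all large $z$. Equivalently, $f$ is eventually linear on each residue class modulo $K$.

By Presburger's quantifier elimination, these are exactly the unary functions definable in $(\mathbb N,+,<)$.

**Definition:** The *window* of $f$ of width $n$ at $p$ is
$$W_f(n,p)=\{(d,d',c): d,d',c<n\text{ and }f(p+d)\le f(p+d')+c\}.$$
The function $f$ *marks* the triple $(n,p,q)$ if either

1) $f(p+d)>q$ for some $d<n$, or
2) $W_f(n,p)\ne W_f(n,q)$.

**Definition:** *Slot* $j$ of a spaced sequence $g$ is the triple $(g(2j),g(2j+1),g(2j+2))$. It has *label* $(x,y)$ if $x\le y$ and $j=g(u)+g(y)+x$ for some $u>y$.

A slot has at most one label. Indeed, $g(y)+x<2g(y)\le g(u)$. So $u$ is determined by $g(u)\le j<g(u+1)$, and then $y$ is determined by $g(y)\le j-g(u)<g(y+1)$.

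By Lemma 3, the following statements are expressed by fixed existential formulae in $[+,<,P_g]$ with the symbol $\mathcal F$:

- $\mu(j)$: "$\mathcal F$ marks slot $j$."
- $\psi(x,y,t)$: "$\mathcal F$ marks some slot $j\ge t$ with label $(x,y)$."

**THEOREM 4.** For every r.e. class $\{f_0,f_1,\dots\}$ there is a recursive spaced $g$ such that, whenever $f_e$ is not quasi-linear, the following hold with $\mathcal F=f_e$.

a) $\psi(x,x^2,t)$ is true for all $x$ and $t$.

b) If $t\ge e$ and $\psi(x,y,t)$ is true, then $y=x^2$.

**Proof:** A *prefix* is a finite spaced sequence $\sigma=(g(0),\dots,g(2J))$. We call $J$ its *next slot*, and put
$$n(\sigma)=g(2J),\qquad K(\sigma)=m_{2J+2},\qquad b(\sigma)=K(\sigma)\,n(\sigma).$$
A pair $(p,q)$ is *legal* for $\sigma$ if $p$ and $q$ are multiples of $K(\sigma)$, $p\ge b(\sigma)$, and $q\ge K(\sigma)p$. Appending a legal pair gives another prefix.

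For $J\ge1$ we have $n(\sigma)\ge((4J)!)^3$, while $K(\sigma)=(4J+8)!$. Hence $n(\sigma)>2K(\sigma)^2$ for all sufficiently long $\sigma$.

We need two lemmas. The first says that a mark can always be avoided.

**LEMMA 5.** Given a prefix $\sigma$ with next slot $J$, one can effectively find a legal $(p,q)$ such that none of $f_0,\dots,f_J$ marks $(n(\sigma),p,q)$.

**Proof:** Write $n=n(\sigma)$ and $K=K(\sigma)$. Let $p_0=b(\sigma)$. Let $p_{i+1}$ be the least multiple of $K$ that is at least $Kp_i$ and at least $f_e(p_i+d)$ for all $e\le J$ and $d<n$. There are finitely many possible windows of width $n$. So we can find $i<i'$ with $W_{f_e}(n,p_i)=W_{f_e}(n,p_{i'})$ for all $e\le J$. Take $(p,q)=(p_i,p_{i'})$. $\boxtimes$

We call appending this pair *adding a blank slot*. The second lemma says that if a mark cannot be obtained, then $f$ is quasi-linear on a long interval.

**LEMMA 6.** Let $\sigma$ be a prefix, and write $n,K,b$ for $n(\sigma),K(\sigma),b(\sigma)$. Suppose that $n>2K^2$ and $B\ge b$. If there is no legal $(p,q)$ with $q\le4B^2$ such that $f$ marks $(n,p,q)$, then $\Delta_Kf(z)=0$ for $b\le z\le3B$.

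**Proof:** Let $I$ be the set of multiples of $K$ in $[b,4B]$. For $p\in I$, the pairs $(p,Kp)$ and $(p,4KB)$ are legal, and their second entries are at most $4B^2$. The first pair shows that
$$f(p+d)\le Kp\qquad(p\in I,\ d<n).\tag{$\star$}$$
The second shows that $W_f(n,p)$ is the same for all $p\in I$.

Fix $d<K$ and let $\delta(p)=f(p+d+K)-f(p+d)$. Since $d+K<n$, the window tells us, for each $c<n$, whether $\delta(p)\le c$ and whether $-\delta(p)\le c$. So either $\delta$ is constant on $I$, or $\delta\ge n$ throughout $I$, or $\delta\le-n$ throughout $I$.

In the last two cases, summing over the $n$ points $b,b+K,\dots,2b-K$ gives
$$|f(2b+d)-f(b+d)|\ge n^2 .$$
By $(\star)$, both values lie between $0$ and $2Kb=2K^2n<n^2$, a contradiction. So $\delta$ is constant on $I$.

Any $z\in[b,3B]$ has the form $p+d$ with $d<K$ and $p,p+K\in I$. Then $\Delta_Kf(z)=\delta(p+K)-\delta(p)=0$. $\boxtimes$

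We return to the proof of Theorem 4. The difficulty is that we cannot wait for a chance to mark a slot, since $f_e$ may be quasi-linear and $g$ must be total. Yet the chances may be arbitrarily rare, so we must not pass over them all. Each requirement will therefore search just past the region that it would lose if it did nothing at the present stage.

Let $\sigma$ have next slot $J$, and suppose $x^2<2J$. Define $\sigma^x$ by adding blank slots to $\sigma$ until the next slot is $g(2J)+g(x^2)+x$. This number exceeds $J$ and is determined by $\sigma$. In any extension of $\sigma^x$, that slot has label $(x,x^2)$. Put
$$B(\sigma,x)=\max\{b(\tau^x):\tau\text{ is a prefix},\ \tau\subseteq\sigma,\ \tau^x\text{ is defined}\}.$$
This quantity is computable, and it does not decrease when $\sigma$ is extended.

For each $k=\langle e,x,r\rangle$ there is a requirement $R_k$, which seeks a slot with label $(x,x^2)$ marked by $f_e$. Each requirement acts at most once. The index $r$ supplies infinitely many requirements for each $e$ and $x$.

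**CONSTRUCTION**

Let $\sigma_0=(m_0)$. At stage $s$ we are given $\sigma_s$ and proceed as follows.

1) Let the *candidate* $\rho$ be $\sigma_s$ with one blank slot added.

2) Examine $k=s,s-1,\dots,0$ in this order. Let $k=\langle e,x,r\rangle$. Skip $k$ if $R_k$ has already acted or $\sigma_s^x$ is undefined. Otherwise search for a pair $(p,q)$, legal for $\sigma_s^x$, such that $f_e$ marks $(n(\sigma_s^x),p,q)$ and
$$q\le4B(\rho,x)^2,$$
where $\rho$ is the current candidate. If there is one, $R_k$ replaces the candidate by $\sigma_s^x$ followed by the least such pair.

3) Let $\sigma_{s+1}$ be the final candidate. The last requirement to replace the candidate, if there was one, *acts* at this stage.

**END OF CONSTRUCTION**

Every stage terminates, and $\sigma_{s+1}$ properly extends $\sigma_s$. So $g=\bigcup_s\sigma_s$ is recursive and spaced.

Every slot of $g$ either was added as a blank slot or has a label of the form $(x,x^2)$. A blank slot $j\ge e$ is not marked by $f_e$. Since labels are unique, this proves (b).

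*Claim:* If $f_e$ is not quasi-linear, then every $R_k$ with $k=\langle e,x,r\rangle$ acts.

*Proof:* Suppose $R_k$ never acts. Choose $s_0\ge k$ so that, for all $s\ge s_0$, no $R_{k'}$ with $k'<k$ acts at stage $s$, the prefix $\sigma_s^x$ is defined, and $n(\sigma_s^x)>2K(\sigma_s^x)^2$.

At such a stage none of $R_k,\dots,R_0$ replaces the candidate, since the last one to do so would act. Hence the search for $R_k$ fails, and the candidate at the time of that search is already $\sigma_{s+1}$.

Put $K_s=K(\sigma_s^x)$ and $B_s=B(\sigma_s,x)$. Then $K_s\le b(\sigma_s^x)\le B_s\le B_{s+1}$. Lemma 6, applied to $\sigma_s^x$ with $B=B_{s+1}$, gives
$$\Delta_{K_s}f_e(z)=0\qquad(s\ge s_0,\ \ B_s\le z\le3B_{s+1}).\tag{$\star\star$}$$
The next slot of $\sigma_s^x$ strictly increases with $s$. So $K_{s_0}$ divides every later $K_s$, and $B_s\to\infty$.

Let $F:\mathbb N\to\mathbb Q$ be linear on each residue class modulo $K_{s_0}$ and agree with $f_e$ on $[B_{s_0},B_{s_0}+2K_{s_0})$. Then $\Delta_{K_s}F=0$ for all $s\ge s_0$. If $f_e$ and $F$ agree on $[B_s,B_s+2K_s)$, the recurrence $(\star\star)$ shows that they agree on $[B_s,3B_{s+1}]$. This interval contains $[B_{s+1},B_{s+1}+2K_{s+1})$. By induction they agree from $B_{s_0}$ on. So $f_e$ is quasi-linear, a contradiction. $\boxtimes$ (end of proof of claim)

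Different requirements act on different slots. So if $f_e$ is not quasi-linear, then for each $x$ it marks infinitely many slots with label $(x,x^2)$. This proves (a). $\boxtimes$

**COROLLARY 7.** For every r.e. class $\mathcal C$ there is a recursive set $P$ such that $[+,<,P]$ is decidable and, for every $f\in\mathcal C$ not definable in $(\mathbb N,+,<)$, multiplication is existentially definable in $(\mathbb N,+,<,P,f)$.

**Proof:** Take $P=P_g$ with $g$ from Theorem 4. For $f=f_e$, the formula $\psi(x,y,e)$ defines squaring. Finally, $z=xy$ iff $(x+y)^2=x^2+y^2+z+z$. $\boxtimes$

To treat relations of any arity we use a theorem of Michaux and Villemaire [12]: *a relation $R\subseteq\mathbb N^d$ is definable in $(\mathbb N,+,<)$ if every subset of $\mathbb N$ definable in $(\mathbb N,+,<,R)$ is ultimately periodic.*

**THEOREM 8.** Let $P$ be given by Corollary 7 for $PRIMREC$. If $R\subseteq\mathbb N^d$ is primitive recursive and not definable in $(\mathbb N,+,<)$, then multiplication is definable in $(\mathbb N,+,<,P,R)$.

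**Proof:** In this proof, "definable" refers to $(\mathbb N,+,<,R)$. By Corollary 7 it suffices to find a definable unary primitive recursive function that is not quasi-linear. Suppose there is none. We show by induction on formulae that every definable relation is primitive recursive.

The only case needing an argument is $\exists y\,\varphi(\vec x,y)$, where $\varphi$ defines a primitive recursive relation. Let $w(\vec x)$ be the least witness when there is one, and let $|\vec x|$ be the largest entry of $\vec x$. Put
$$G(y)=\min\big(\{y\}\cup\{|\vec x|:w(\vec x)=y\}\big).$$
The relation $w(\vec x)=y$ is primitive recursive and definable, and hence so is $G$. Also $G(y)\to\infty$, because $G(y)\le N$ only if $y\le N$ or $y=w(\vec x)$ for one of the finitely many $\vec x$ with $|\vec x|\le N$.

By assumption $G$ is quasi-linear, so all its slopes are positive. Thus $y\le C(G(y)+1)$ for some constant $C$. It follows that $w(\vec x)\le C(|\vec x|+1)$ whenever $w(\vec x)$ exists. The quantifier can therefore be bounded, which completes the induction.

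In particular, every definable subset of $\mathbb N$ has a quasi-linear characteristic function, and so is ultimately periodic. By [12], $R$ is definable in $(\mathbb N,+,<)$, a contradiction. $\boxtimes$

## 4) $PRIMREC\in\mathrm Q_1\mathrm{EX}_1[+,<,P]$

Theorem 4 handles the functions that are not quasi-linear. The marks also let us recognize the others.

**LEMMA 9.** If $g$ is an infinite spaced sequence and $f$ is quasi-linear, then $f$ marks only finitely many slots of $g$.

**Proof:** Let $f$ be eventually linear on the residue classes modulo $K$, and let $(n,p,q)$ be slot $j$. For large $j$, both $p$ and $q$ are multiples of $K$. The ratios $p/n$ and $q/p$ tend to infinity with $j$.

For $d<n$ we have $f(p+d)=O(p)$, so $f(p+d)\le q$ when $j$ is large. For $d,d'<n$ and large $j$,
$$f(p+d)-f(p+d')=\gamma p+\delta,\qquad f(q+d)-f(q+d')=\gamma q+\delta,$$
where $\gamma$ belongs to a fixed finite set and $\delta=O(n)$. If $\gamma=0$, the two differences are equal. Otherwise, for large $j$, both have the sign of $\gamma$ and absolute value greater than $n$. So the two windows agree. $\boxtimes$

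**THEOREM 10.** For every r.e. class $\mathcal C$ there is a recursive set $P$ such that $[+,<,P]$ is decidable and
$$\mathcal C\in\mathrm Q_1\mathrm{EX}_1[+,<,P]\qquad\text{and}\qquad\mathcal C\in\mathrm Q_2\mathrm{EX}_0[+,<,P].$$
In the second case only one query needs two blocks of quantifiers.

**Proof:** Let $\mathcal C=\{f_0,f_1,\dots\}$, and take $P=P_g$ with $g$ from Theorem 4. As Gasarch and Smith [7] did for $[+,\times]$, we use the theorem that every recursively enumerable relation is Diophantine [11]. It gives an existential definition of the ternary relation $f_e(x)\ne y$ whose matrix is a conjunction of linear equations and equations $v=u^2$. Replace each $v=u^2$ by $\psi(u,v,t)$, and call the resulting existential formula $\eta(e,x,y,t)$.

We describe two procedures for an unknown $f\in\mathcal C$. Each asks only existential queries and makes at most one guess.

*Procedure 1:* List the quasi-linear functions $F$. Each is given by finite data, from which we obtain a program and an existential definition of its graph in $[+,<]$. For each $F$ ask whether $\exists x\,(\mathcal F(x)\ne F(x))$. At the first negative answer, guess the program for $F$.

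This procedure makes a guess iff $f$ is quasi-linear, and its guess is correct.

*Procedure 2:* For $t=0,1,\dots$ ask whether
$$\exists x\,\exists y\,\exists y'\,\big(\psi(x,y,t)\wedge\psi(x,y',t)\wedge y\ne y'\big).$$
Fix the first $t$ with a negative answer. Then for $e=0,1,\dots$ ask whether
$$\exists x\,\exists y\,\big(\mathcal F(x)=y\wedge\eta(e,x,y,t)\big).$$
At the first negative answer, guess a program for $f_e$.

Suppose $f$ is not quasi-linear. By Theorem 4(b), some $t$ is found. For this $t$ the relation $\psi(x,y,t)$ is single-valued, and by Theorem 4(a) it contains the graph of squaring. So it equals that graph. The second query therefore asks whether $f\ne f_e$, and the procedure makes a correct guess.

The $\mathrm Q_1\mathrm{EX}_1$ machine interleaves the two procedures. It adopts the guess of Procedure 2 if one appears. If Procedure 1 makes a guess, the machine adopts that guess permanently. It is correct in the limit and changes its mind at most once.

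The $\mathrm Q_2\mathrm{EX}_0$ machine first asks whether $\exists t\,\forall j\,(j\ge t\rightarrow\neg\mu(j))$. By Lemma 9 and Theorem 4(a), the answer is yes iff $f$ is quasi-linear. It then runs the appropriate procedure alone. $\boxtimes$

**Note:** Theorem 15 of [6] gives, for each $c$, one class in $\mathrm{EX}_{c+1}$ that lies outside $\mathrm Q_1\mathrm{EX}_c[L]$ for every language $L$ with recursive symbols. Theorem 10 shows that for $c\ge1$ no subclass of an r.e. class can play this role, even if $L$ ranges only over decidable extensions of $[+,<]$.

## 5) $REC\notin\mathrm{QEX}[+,<,P]$

We now show that statements (A) and (B) survive in our languages. Statement (C) also survives if primitive recursion is taken relative to $g$. The idea of reducing query inference to passive inference is taken from [5].

**THEOREM 11.** Let $g$ be infinite, spaced, and recursive, and let $L=[+,<,P_g]$.

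a) Given a query in $L$, one can effectively select it or its negation so that uncountably many sets satisfy the selected sentence.

b) $RECSET\notin\mathrm{QEX}[L]$.

c) For every $c$, the class of sets primitive recursive in $g$ is not in $\mathrm{QEX}_c[L]$.

**Proof:** For $\beta:\mathbb N\to\{0,1\}$ define
$$h_\beta(2i)=g(i),\qquad h_\beta(2i+1)=(1+\beta(i))(2i+2)\,g(i),$$
and let $A_\beta=\{h_\beta(2i+1):i\in\mathbb N\}$.

The function $h_\beta$ is steep, since $(2i+1)!$ divides $g(i)$ and $m_{i+1}\ge2(2i+2)(2i+3)$. The sets $P_g$ and $A_\beta$ are defined in $\mathbf Z_{h_\beta}$ by formulae that do not depend on $\beta$. By Theorem 2, one procedure with oracle $\beta$ answers every $L$-query about $A_\beta$. Conversely, $\beta(i)=1$ iff $(4i+4)g(i)\in A_\beta$. So the sets $A_\beta$ are distinct, and a program for $A_\beta$ can be effectively converted into one for $\beta$.

For (a), answer the query with $\beta$ identically $0$, and select accordingly. Only finitely many values of $\beta$ were read, so uncountably many $A_\beta$ give the same answer.

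Given a QIM $M$, let a passive machine read $\beta$, simulate $M$ on $A_\beta$, and convert its guesses. This machine infers $\beta$ whenever $M$ infers $A_\beta$, with no more mind changes. Since $RECSET\notin\mathrm{EX}$ [8], we obtain (b).

If $\beta$ is eventually $0$, then $A_\beta$ is primitive recursive in $g$. The eventually zero sequences do not form a class in $\mathrm{EX}_c$: feed a machine zeros until it guesses the zero continuation, then feed it a $1$, and repeat. This proves (c). $\boxtimes$

## 6) $PRIMREC\notin\mathrm Q_1\mathrm{EX}_0[L]$

In this section we assume only that $L$ is *$\exists$-decidable*, meaning that the truth of its existential $\mathcal F$-free sentences is decidable. As in [6], we add variables so that each existential query has the form
$$\exists x_1\cdots\exists x_m\,\chi(x_1,\dots,x_m,\mathcal F(x_1),\dots,\mathcal F(x_m)),$$
with $\chi$ quantifier-free and $\mathcal F$-free. Whether a tuple is a witness then depends only on the values of the function at its entries.

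**THEOREM 12.** If $L$ is $\exists$-decidable, then $PRIMRECSET\notin\mathrm Q_1\mathrm{EX}_0[L]$.

**Proof:** For a finite set $D$, an existential query about $D$ can be rewritten with numerals as an existential $\mathcal F$-free sentence. So we can decide it, and find a witness if it is true. Hence there is a recursive $w$ with the following property: whenever $D\subseteq[0,n]$ satisfies one of the first $n$ existential queries, it has a witness with all entries at most $w(n)$.

Let $v(n)$ be the least $z>n$ such that the computation of $w(n)$ halts within $z$ steps with output less than $z$. The relation $v(n)=z$ is primitive recursive. Let $a_0=0$, $a_{i+1}=v(a_i)$, and $A=\{a_i:i\in\mathbb N\}$. We have $z\in A$ iff $z=0$ or $v(n)=z$ for some $n<z$ in $A$. So $A$ is primitive recursive, and $a_{i+1}>w(a_i)$.

Suppose $M$ infers $A$ with existential queries and no mind change. It asks finitely many queries before its guess. Choose $i$ so that all of these are among the first $a_i$ queries, and those true of $A$ have witnesses bounded by $a_i$. Let $D=A\cap[0,a_i]$.

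If one of these queries is true of $A$, it is true of $D$ by the same witness. If it is true of $D$, it has a witness below $a_{i+1}$, where $A$ and $D$ agree, so it is true of $A$. Thus the first guess of $M$ on the finite set $D$ is a program for the infinite set $A$. So $M$ does not infer $D$ without a mind change. $\boxtimes$

**COROLLARY 13.** There is a decidable $L$ with $PRIMREC\in\mathrm Q_i\mathrm{EX}_c[L]$ if and only if $i\ge1$ and $i+c\ge2$. One language of the form $[+,<,P]$ serves for all such $i$ and $c$.

**Proof:** For $i\ge1$, use Theorems 10 and 12. Quantifier-free queries in a decidable language can be answered from finitely many values of the function, so $\mathrm Q_0\mathrm{EX}_c[L]\subseteq\mathrm{EX}_c$. The eventually zero sequences show that $PRIMREC\notin\mathrm{EX}_c$. $\boxtimes$

Finally we ask whether the restriction to r.e. classes in Theorem 10 is needed. For existential queries and classes with the usual closure properties of complexity classes, it is.

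**Definition:** A nonempty class $\mathcal C\subseteq REC$ is *closed* if

1) every unary function primitive recursive in a member of $\mathcal C$ is in $\mathcal C$, and
2) every member of $\mathcal C$ has a program whose running time is bounded by a member of $\mathcal C$.

The next theorem extends Theorem 13 of [7], which treats $\mathcal C=REC$. Ott and Stephan [13] prove related results for passive inference. The claim inside the proof adapts Kurtz's construction of weakly generic sets [10].

**THEOREM 14.** For a closed class $\mathcal C$ the following are equivalent.

a) $\mathcal C$ is contained in an r.e. class.

b) $\mathcal C\in\mathrm Q_1\mathrm{EX}_1[+,<,P]$ for some $P$ such that $[+,<,P]$ is decidable.

c) $\mathcal C\in\mathrm Q_1\mathrm{EX}[L]$ for some $\exists$-decidable $L$.

**Proof:** Theorem 10 shows that (a) implies (b), and clearly (b) implies (c). Assume that $M$ witnesses (c) and that (a) fails.

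For recursive $t$, the functions computable in time $t(n)+O(1)$ are contained in an r.e. class. By the second closure condition, for every recursive $t$ there is therefore a $u\in\mathcal C$ with $u(n)\ge t(n)$ for infinitely many $n$.

Call a set of binary strings *dense* if it is closed under extension and contains an extension of every string.

*Claim:* If $E_0,E_1,\dots$ are dense and uniformly recursive, then every string $\sigma$ extends to a set in $\mathcal C$ that has an initial segment in each $E_k$.

*Proof:* For each $n$ we can compute a nonempty string $w_n$ such that $\tau w_n\in E_k$ for all $\tau$ of length $n$ and all $k\le n$. To do so, treat the pairs $(\tau,k)$ in turn, lengthening $w_n$ each time. Let $t(n)$ be the running time of this computation, and choose $u\in\mathcal C$ as above.

Start with $\sigma$. When the current string has length $n$, append $w_n$ if its computation halts within $u(n)$ steps, and append $0$ otherwise. The resulting set is primitive recursive in $u$, so it is in $\mathcal C$. If the first alternative occurred only finitely often, the process would visit every large $n$, including some with $u(n)\ge t(n)$. So it occurs infinitely often, which proves the claim. $\boxtimes$ (end of proof of claim)

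Say that $\sigma$ *settles* an existential query if either the query has a witness within the domain of $\sigma$, or no set extending $\sigma$ satisfies it. The first condition is clearly decidable. To decide the second, replace each $\mathcal F(x_i)$ by a new existential variable $y_i\in\{0,1\}$. Then conjoin the conditions $x_i=x_j\rightarrow y_i=y_j$, and the conditions $x_i=a\rightarrow y_i=\sigma(a)$ for $a<|\sigma|$. The resulting existential $\mathcal F$-free sentence is true iff some set extending $\sigma$ satisfies the query.

The strings that settle a given query form a dense set. By the claim, every string extends to a set in $\mathcal C$ whose initial segments settle all existential queries. Call such a set *settled*.

Let $M[\sigma]$ be the run of $M$ for $|\sigma|$ steps with the answers settled by $\sigma$, stopped early at the first query that $\sigma$ does not settle. It is an initial part of the true run of $M$ on every set extending $\sigma$. Along a settled set these partial runs exhaust the true run. Let $E_k$ consist of those $\sigma$ for which $M[\sigma]$ contains at least $k$ mind changes. The $E_k$ are uniformly recursive and closed under extension, and $E_0$ contains every string.

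Given $\sigma\in E_k$, extend it to a settled $A\in\mathcal C$. Since $M$ infers $A$, there is an initial segment $\tau\supseteq\sigma$ of $A$ such that the latest guess in $M[\tau]$ is a program for $A$. Extend $\tau$ by the bit $1-A(|\tau|)$, and then to a settled $A'\in\mathcal C$. Since $M$ infers $A'$, it must change its mind again. So some initial segment of $A'$ extending $\sigma$ lies in $E_{k+1}$.

By induction every $E_k$ is dense. The claim now gives a member of $\mathcal C$ on which $M$ changes its mind infinitely often, a contradiction. $\boxtimes$

## 7) Open questions

The set $P$ is built by diagonalization, and by Theorem 8 no primitive recursive set has the same properties. We do not know whether some naturally occurring set has them.

The definition of multiplication in Theorem 8 need not be existential when $R$ has two or more arguments. Can $P$ be chosen so that it always is?

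Theorem 14 concerns existential queries. We do not know whether a closed class must be contained in an r.e. class if it is in $\mathrm{QEX}_c[L]$ for some $c$ and some decidable extension $L$ of $[+,<]$.
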